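# SHARP BOUNDS FOR SENSING CAPACITY UNDER ARBITRARY CORRELATION WITH APPLICATIONS TO LEARNING GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether correlation among the inactive columns of a Gaussian sensing matrix can lower the sensing capacity of $\ell_1$ minimization. We show that it cannot. For every correlation matrix $\Sigma$, the Donoho–Tanner formula bounds the number of sensors needed, once a single occurrence of the sparsity is replaced by $s^T\Sigma^{-1}s$, where $s$ is the sign pattern of the signal. No eigenvalue of $\Sigma$ enters, and the bound is attained. This determines the worst-case sensing capacity and, above a critical rate, the worst-case error exponent. The main tool is an analogue of Šidák's inequality for distances: the mean squared distance from a Gaussian vector to an intersection of symmetric slabs is largest when the slabs are orthogonal. We also obtain error bounds in noise, a LASSO risk bound for arbitrary fixed matrices that is exact for orthogonal ones, and sample bounds for graphical models that depend only on the neighborhood of each node.

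**keywords:** Sensing capacity; Correlated channel; Šidák inequality; LASSO; Error exponent; Graphical Models.

## I. INTRODUCTION

The columns of a sensing matrix are often correlated. Nearby locations of a field excite the same sensors, and in a gene network the regressors are themselves nodes of the network. Aeron, Zhao and Saligrama [1] model this by a channel whose rows are drawn from $\mathcal N(0,\Sigma)$, and their bounds grow with the condition number of $\Sigma$. Most columns, however, multiply zero entries of the signal. Making two such columns nearly equal sends the condition number to infinity. We ask whether any pattern of correlation among them can really cost more sensors than independence does.

Earlier results are of two kinds. The first kind is exact. For i.i.d. channels the threshold of $\ell_1$ minimization is the Donoho–Tanner curve [9], [2], and the error exponent is studied in [20]. For a given $\Sigma$ the threshold is characterized by a Gaussian width or by a high-dimensional fixed point equation [7], [11], which must then be evaluated for that $\Sigma$.

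The second kind is explicit but loses factors. The bounds of [3] use condition numbers. Those of [16] use restricted eigenvalues, with large constants and a factor $\log n$. Wainwright [22] treats support recovery under an incoherence condition. Bounds on localized widths of convex hulls [5] allow arbitrary correlation but lose constants. None of these gives the Donoho–Tanner curve even when the active columns are independent of all others and only the inactive ones are correlated.

We give a bound that is explicit, holds for every $\Sigma$, and is attained. It rests on an inequality for slabs (Theorem 3.1), which we have not found in the literature. We first present this inequality. We then determine the worst-case capacity and error exponent of the correlated channel (Theorem 3.4). Finally we treat fixed sensing matrices and graphical models.

## II. PROBLEM SET-UP

The signal $x\in\mathbb R^n$ is fixed. It has support $S$ of size $k$, with $1\le k<n$, and sign vector $s\in\{0,\pm1\}^n$. We observe
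$$Y=Gx+N\in\mathbb R^m .$$
The rows of $G$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. The noise $N$ is independent of $G$. Put
$$\Lambda=\Sigma^{-1},\qquad q=s^T\Lambda s,\qquad \sigma_i^2=\operatorname{Var}(G_{1i}\mid G_{1j},\,j\in S)\le1\quad(i\notin S).$$

Let $P_e(\Sigma)$ be the probability that $x$ is not the unique minimizer of $\|x'\|_1$ subject to $Gx'=Gx$. Equivalently, it is the probability that $\ker G$ contains some $h\neq0$ with
$$\langle s,h\rangle+\|h_{S^c}\|_1\le0. \tag{1}$$

We specialize the sensing capacity of [1] to this decoder and to a class of channels.

**Definition 2.1:** For $\nu>0$, let $P_e^*$ be the supremum of $P_e(\Sigma)$ over all $\Sigma$ as above with $q\le\nu k$. For $0<\alpha<1$, the *worst-case sensing capacity* $C(\alpha,\nu)$ is the supremum of the rates $c$ such that $P_e^*\to0$ when $k/n\to\alpha$ and $n/m\to c$.

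Throughout, $g$ is a standard Gaussian vector, $\gamma$ is a standard Gaussian scalar with density $\varphi$ and tail $Q$, and $|\cdot|$ is the Euclidean norm. For $\tau\ge0$ and $0<a\le1$ define
$$\psi(\tau)=E(|\gamma|-\tau)_+^2,\qquad M(a,\tau)=E\exp\left\{\tfrac{1-a}2(|\gamma|-\tau)_+^2\right\}.$$
Both are nonincreasing in $\tau$, and $\psi(\tau)\le e^{-\tau^2/2}$. Finally set
$$\Psi(\alpha,\nu)=\min_{\tau\ge0}\left\{\alpha(1+\nu\tau^2)+(1-\alpha)\psi(\tau)\right\},$$
$$\Gamma(\theta)=\min_{\tau\ge0}\left\{\tfrac12\alpha\nu\tau^2(e^{2\theta}-1)+(1-\alpha)\log M(e^{-2\theta},\tau)\right\},\qquad\theta>0 .$$
The function $\Psi(\alpha,1)$ is the Donoho–Tanner threshold for $m/n$ [2].

## III. SPARSE RECOVERY

### III-A. Distance to an Intersection of Slabs

**Theorem 3.1:** Let $u_1,\dots,u_p\in\mathbb R^d$ be unit vectors, let $\tau_i>0$, and let $K=\{z:|\langle u_i,z\rangle|\le\tau_i\text{ for all }i\}$. Then
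$$E\operatorname{dist}^2(g,K)\le\sum_i\psi(\tau_i). \tag{2}$$
Moreover, for $\frac12\le a\le1$,
$$E\exp\left\{\tfrac{1-a}2\operatorname{dist}^2(g,K)\right\}\le\prod_iM(a,\tau_i). \tag{3}$$
Equality holds in both when the $u_i$ are orthogonal.

*Proof:* See appendix (section V-B). ■

The proof writes the logarithm of the left side of (3) as an integral, over dilations of $K$, of the mean codimension of the face containing the nearest point. The following lemma bounds the probability that any one constraint is tight at that point.

**Lemma 3.1:** Let $K=-K\subset\mathbb R^d$ be nonempty, closed and convex, with metric projection $\Pi$. For $\frac12\le a\le1$ let $\mu$ be the probability measure with density proportional to $e^{-U}$, where
$$U(z)=\tfrac12|z|^2-\tfrac{1-a}2\operatorname{dist}^2(z,K).$$
Then for every unit vector $u$ and every $b>0$,
$$\mu\{z:|\langle u,\Pi z\rangle|\ge b\}\le\frac1{1+\rho_a(b)},\qquad \rho_a(b)=\frac{\int_0^be^{(b^2-y^2)/2}\,dy}{\int_0^\infty e^{-by-ay^2/2}\,dy}.$$
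Equality holds when $d=1$ and $K=[-b,b]$.

*Proof:* See appendix (section V-A). ■

**Remark 3.1:** Šidák's inequality [19] says that orthogonal slabs minimize $P(g\in K)$. The usual way to pass from this to a distance is Gaussian concentration, as in [17]. For many slabs of equal large half-width $\tau$, that argument gives about $4pQ(\tau)$, whereas (2) gives about $4pQ(\tau)/\tau^2$. The loss does not affect the leading term of the sample size as $\alpha\to0$, but it changes the threshold at fixed $\alpha$.

We use (2) in the following form. Let $A$ be any matrix with columns $A_1,\dots,A_n$, and let $d_i$ be the distance from $A_i$ to the span of $\{A_j:j\in S\}$. The set of dual certificates is
$$F=\{z:\ \langle A_i,z\rangle=s_i\ (i\in S),\ \ |\langle A_i,z\rangle|\le1\ (i\notin S)\}.$$

**Lemma 3.2:** Suppose $z_0\in F$ satisfies $|\langle A_i,z_0\rangle|\le\epsilon<1$ for all $i\notin S$. Then for $\tau>0$, with the convention $\psi(\infty)=0$,
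$$E\operatorname{dist}^2(g,\tau F)\le k+\tau^2|z_0|^2+\sum_{i\notin S}\psi\big((1-\epsilon)\tau/d_i\big).$$

*Proof:* Let $W$ be the orthogonal complement of $\{A_j:j\in S\}$, and let
$$K=\{z\in W:|\langle A_i,z\rangle|\le(1-\epsilon)\tau\text{ for }i\notin S\}.$$
Then $\tau z_0+K\subset\tau F$. Since $g-\Pi_Kg$ is odd in $g$, it has mean zero. Hence
$$E\operatorname{dist}^2(g,\tau F)\le E|g-\Pi_Kg-\tau z_0|^2=\tau^2|z_0|^2+E\operatorname{dist}^2(g,K).$$
The component of $g$ in $W^\perp$ contributes at most $k$. Inside $W$, the set $K$ is an intersection of slabs of half-widths $(1-\epsilon)\tau/d_i$, so (2) applies. ■

### III-B. Correlated Channel

We recall some conic geometry [2], [14]. Let $\mathcal C$ be a polyhedral cone that is not a subspace, with polar $\mathcal C^\circ$. Let $J$ be the dimension of the face of $\mathcal C$ whose relative interior contains $\Pi_{\mathcal C}g$. Given $J$, the variable $\operatorname{dist}^2(g,\mathcal C^\circ)$ is $\chi^2_J$. In particular,
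$$EJ=E\operatorname{dist}^2(g,\mathcal C^\circ),\qquad E\,a^{-J/2}=E\exp\left\{\tfrac{1-a}2\operatorname{dist}^2(g,\mathcal C^\circ)\right\}. \tag{4}$$
Also $\operatorname{Var}J\le2EJ$. By the conic Crofton formula, the probability $p_l$ that the kernel of a standard Gaussian matrix with $l$ rows meets $\mathcal C\setminus\{0\}$ satisfies
$$P(J>l)\le p_l\le2P(J>l). \tag{5}$$

The extremal channel will be the following matrix $\Sigma_*$, defined for $k>\max(1,1/\nu)$. It is block diagonal, equal to the identity on $S^c$ and to $(1-c)I+c\,s_Ss_S^T$ on $S$, where $1+(k-1)c=1/\nu$. It is a positive definite correlation matrix with $\Sigma_*s=s/\nu$, so $q=\nu k$.

**Lemma 3.3:** Let $m\ge k$. For every $\Sigma$ there is an $(n-k)\times(n-k)$ matrix $B$, with nonzero columns of norm at most one, such that $P_e(\Sigma)\le p_{m-k+1}$ for the cone
$$\mathcal C=\{(t,By):\|y\|_1\le\sqrt q\,t\}.$$
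For $\Sigma_*$ one can take $B=I$, and equality holds.

*Proof:* See appendix (section V-C). ■

With $K_B=\{z:\|B^Tz\|_\infty\le1\}$, the polar of this cone is $\bigcup_{\tau\ge0}\{-\tau\sqrt q\}\times\tau K_B$. Therefore
$$\operatorname{dist}^2\big((\gamma,g),\mathcal C^\circ\big)=\min_{\tau\ge0}\left\{(\gamma+\tau\sqrt q)^2+\operatorname{dist}^2(g,\tau K_B)\right\}. \tag{6}$$

**Lower Bound:** We first bound the error probability of $\Sigma_*$ from below. Write $\Psi=\Psi(\alpha,\nu)$.

**Lemma 3.4:** Let $B=I$, $q=\nu k$ and $k/n\to\alpha$. Then $EJ/n\to\Psi-\alpha$, and $\frac1n\log Ee^{\theta J}\to\Gamma(\theta)$ for every $\theta>0$. The function $\Gamma$ is analytic and strictly convex, with $\Gamma(0+)=0$ and $\Gamma'(0+)=\Psi-\alpha$.

*Proof:* See appendix (section V-D). ■

Let $m/n\to\delta$. By Lemma 3.3 and (5), $P_e(\Sigma_*)\ge P(J>m-k+1)$. If $\alpha<\delta<\Psi$, this tends to one by Chebyshev's inequality. Since $P_e$ is nonincreasing in $m$,
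$$P_e(\Sigma_*)\to1\qquad\text{whenever }\delta<\Psi. \tag{7}$$

Now suppose $\delta-\alpha=\Gamma'(\theta_0)$ with $\theta_0>0$, and take $\theta>\theta_0$. Tilt the law of $J$ by $e^{\theta J}$. Since $\Gamma$ is differentiable, Chernoff's bound shows that $J/n\to\Gamma'(\theta)>\delta-\alpha$ in probability under the tilted law. Undoing the tilt gives
$$P(J>m-k+1)\ge\exp\{n(\Gamma(\theta)-\theta\Gamma'(\theta))-o(n)\}.$$
Letting $\theta\downarrow\theta_0$, we obtain
$$\liminf\tfrac1n\log P_e(\Sigma_*)\ge\Gamma(\theta_0)-(\delta-\alpha)\theta_0. \tag{8}$$

**Upper Bound:** The next two results hold for every $\Sigma$ and every finite $n$.

**Theorem 3.2:** For $m\ge k$, $\tau>0$ and $\frac12\le a\le1$,
$$P_e(\Sigma)\le2\,a^{(m-k+1)/2}\exp\left\{\frac{(1-a)q\tau^2}{2a}\right\}M(a,\tau)^{n-k}.$$

*Proof:* Lemma 3.3, (5) and Markov's inequality give $P_e(\Sigma)\le2a^{(m-k+2)/2}E\,a^{-J/2}$. Apply (4), and fix $\tau$ in (6). The two terms of (6) are then independent. The first contributes the factor $a^{-1/2}\exp\{(1-a)q\tau^2/(2a)\}$. The set $\tau K_B$ is an intersection of $n-k$ slabs of half-width at least $\tau$, so by (3) the second contributes at most $M(a,\tau)^{n-k}$. ■

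In noise we use the square-root LASSO,
$$\hat x\in\arg\min_{x'}\ |Y-Gx'|+\tau\|x'\|_1. \tag{9}$$

**Theorem 3.3:** For $\tau,t>0$ let
$$D(\tau)=k+q\tau^2+\sum_{i\notin S}\psi(\tau/\sigma_i),\qquad R=\sqrt{D(\tau)}+t.$$
If $m-2>R^2$, then $P_e(\Sigma)\le e^{-t^2/2}$. Moreover, with probability at least $1-e^{-t^2/2}$, every solution of (9) satisfies
$$|\Sigma^{1/2}(\hat x-x)|\le\frac{2R\,|N|}{m-2-R^2}.$$

*Proof:* See appendix (section V-E). ■

The lower and upper bounds match, which gives our main result.

**Theorem 3.4:** For all $0<\alpha<1$ and $\nu>0$,
$$C(\alpha,\nu)=\frac1{\Psi(\alpha,\nu)}.$$
Let $\Psi_c=\alpha+\Gamma'(\frac12\log2)$, which exceeds $\Psi$. If $k/n\to\alpha$ and $m/n\to\delta\in(\Psi,\Psi_c]$, then
$$\lim-\tfrac1n\log P_e^*=\max_{\theta>0}\{(\delta-\alpha)\theta-\Gamma(\theta)\}.$$
Both the capacity and the exponent are attained by $\Sigma_*$, whose inactive columns are independent.

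*Proof:* Let $\delta>\Psi$. Take $a=e^{-2\theta}$ in Theorem 3.2 and optimize over $\tau$. For $0<\theta\le\frac12\log2$ this gives
$$\limsup\tfrac1n\log P_e^*\le\Gamma(\theta)-(\delta-\alpha)\theta .$$
The right side is negative for small $\theta$, by Lemma 3.4. Together with (7), this gives the capacity. If $\delta\le\Psi_c$, the solution $\theta_0$ of $\Gamma'(\theta_0)=\delta-\alpha$ is at most $\frac12\log2$, and the bound at $\theta_0$ matches (8). ■

**Remark 3.2:** Suppose the active columns are i.i.d. and independent of the others. Then $q=k$, so the Donoho–Tanner number of sensors suffices however the other $n-k$ columns are correlated. By Theorem 3.3, recovery is also stable in noise at every rate below capacity.

**Remark 3.3:** The conditional variances in Theorem 3.3 can offset a large $q$. Let $\Sigma=(1-c)I+c\mathbf 1\mathbf 1^T$ with $0<c<1$, whose condition number is at least $cn$. Here $q\le k/(1-c)$ and $\sigma_i^2\le(1-c)(1+1/k)$. Rescaling $\tau$ gives
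$$\min_\tau D(\tau)\le n\Psi(k/n,\,1+1/k).$$
Thus the i.i.d. number of sensors suffices asymptotically, uniformly in $c$ and in the signs.

**Remark 3.4:** We have not proved (3) for $0<a<\frac12$. For $\delta>\Psi_c$ the error probability still decays exponentially, but our bounds on the exponent do not meet. We also do not claim that $\Sigma_*$ maximizes $P_e$ exactly at finite $n$.

### III-C. Deterministic Channel

Let $A$ be any fixed matrix with columns of norm at most one, and let $Y=Ax+\sigma g$. Let $\hat x$ minimize $\frac12|Y-Ax'|^2+\sigma\tau\|x'\|_1$. For $0\le\epsilon<1$ define
$$\Delta_\epsilon=\sup\{\langle s,h\rangle-\epsilon\|h_{S^c}\|_1:\ |Ah|\le1\}.$$

**Theorem 3.5:** For every $\tau>0$ and $0\le\epsilon<1$,
$$E|A(\hat x-x)|^2\le\sigma^2\left[k+\tau^2\Delta_\epsilon^2+(n-k)\,\psi((1-\epsilon)\tau)\right].$$

*Proof:* Scale so that $\sigma=1$, and assume $\Delta_\epsilon<\infty$. By LASSO duality $A\hat x=Y-\Pi_PY$, where $P=\{z:\|A^Tz\|_\infty\le\tau\}$. For $z\in\tau F$ the vector $Ax$ is normal to $P$ at $z$, so $(I-\Pi_P)(Ax+z)=Ax$. Since $I-\Pi_P$ is 1-Lipschitz, $|A(\hat x-x)|\le\operatorname{dist}(g,\tau F)$, as in [15].

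Consider the compact convex sets $\{A^Tz:|z|\le\Delta_\epsilon\}$ and $\{s+y:y_S=0,\ \|y\|_\infty\le\epsilon\}$. By the definition of $\Delta_\epsilon$, no vector $h$ separates them strictly, so they meet. This gives a point $z_0$ with $|z_0|\le\Delta_\epsilon$ to which Lemma 3.2 applies. ■

**Remark 3.5:** For orthonormal columns and $\epsilon=0$ we have $\Delta_0^2=k$. The bound then equals the worst-case risk of soft thresholding, for every $n$, $k$ and $\tau$.

In general $\Delta_\epsilon^2\le k/\phi^2$, where the compatibility constant $\phi^2$ is the infimum of $k|Ah|^2/\|h_S\|_1^2$ over $\epsilon\|h_{S^c}\|_1\le\|h_S\|_1\neq0$. Choosing $(1-\epsilon)\tau=\sqrt{2\log(n/k)}$ gives
$$E|A(\hat x-x)|^2\le2\sigma^2k\left[1+\frac{\log(n/k)}{(1-\epsilon)^2\phi^2}\right].$$
By comparison, the compatibility bounds of [8] have $\log n$ in place of $\log(n/k)$, and the $\log(n/k)$ bounds of [6] assume a restricted eigenvalue condition.

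## IV. LEARNING GAUSSIAN GRAPHICAL MODELS

Let $X\sim\mathcal N(0,\Sigma)$ be a graphical model on $n$ nodes, with unit variances, concentration matrix $\Lambda$, and degrees at most $d$. Each node satisfies
$$X_v=\sum_{w\sim v}\lambda_{vw}X_w+N_v,\qquad\lambda_{vw}=-\Lambda_{vw}/\Lambda_{vv},$$
where $N_v\sim\mathcal N(0,1/\Lambda_{vv})$ is independent of the other nodes. Given $T$ samples, this is a correlated channel with $m=T$, as observed in [1].

The covariance $\Sigma_{-v}$ of the other nodes has as its inverse the Schur complement of $\Lambda_{vv}$ in $\Lambda$. With $s_w=\operatorname{sign}\lambda_{vw}$, the parameter $q$ at node $v$ is therefore
$$q_v=\sum_{w,w'\sim v}s_ws_{w'}\Lambda_{ww'}-\frac1{\Lambda_{vv}}\Big(\sum_{w\sim v}|\Lambda_{vw}|\Big)^2 .$$
It involves only $v$ and its neighbors. If $v$ lies in no triangle, then $q_v\le\sum_{w\sim v}\Lambda_{ww}$.

**Theorem 4.1:** Apply (9) at each node with $\tau=\sqrt{2\log(n/d)}$. For $0<\eta<1$ put
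$$R_v=\sqrt{2d+2q_v\log(n/d)}+\sqrt{2\log(n/\eta)}.$$
Let $\mathbf N_v\in\mathbb R^T$ be the vector of samples of $N_v$. With probability at least $1-\eta$, at every node with $T-2>R_v^2$,
$$|\Sigma_{-v}^{1/2}(\hat\lambda_v-\lambda_v)|\le\frac{2R_v|\mathbf N_v|}{T-2-R_v^2}.$$

*Proof:* Since $n\psi(\tau)\le d$, we have $D(\tau)\le2d+2q_v\log(n/d)$. Apply Theorem 3.3, whose proof also covers $k=0$, with $t=\sqrt{2\log(n/\eta)}$. Then take a union bound over the nodes. ■

**Remark 4.1:** Near-singularity elsewhere in the network does not affect the guarantee at $v$. By the Cauchy–Schwarz inequality, $|\hat\lambda_{vw}-\lambda_{vw}|$ is at most $\sqrt{\Lambda_{ww}}$ times the error above. If these products are less than $\beta/2$ and all nonzero coefficients are at least $\beta$ in magnitude, thresholding at $\beta/2$ recovers the neighborhood of $v$.

## V. APPENDIX

### V-A. Proof of lemma 3.1

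The equality case is a direct computation. For $a=1$ the inequality follows from Gaussian isoperimetry, because $\langle u,\Pi z\rangle$ is odd and 1-Lipschitz. For general $a$ we use the localization method of [13], [12].

Write $\rho=\rho_a$. Its numerator is $\sum_{j\ge0}b^{2j+1}/(2j+1)!!$. The reciprocal of its denominator is $\sqrt a\,(\varphi/Q)(b/\sqrt a)$, and $\varphi/Q$ is increasing and convex [18]. Hence $\rho$ is increasing and convex on $[0,\infty)$, with $\rho(0)=0$.

Let $v(z)=\langle u,\Pi z\rangle$, $\Omega_\pm=\{\pm v>b\}$ and $\Omega_0=\{|v|\le b\}$. By symmetry $\mu(\Omega_+)=\mu(\Omega_-)$. We prove
$$\mu(\Omega_0)\ge2\rho(b)\,\mu(\Omega_+). \tag{10}$$
This gives $\mu(|v|>b)\le1/(1+\rho(b))$. The lemma follows on applying this at levels increasing to $b$.

*Reduction to a segment.* The localization lemma [12], [13] states the following. If two lower semicontinuous integrable functions on $\mathbb R^d$ have positive integrals, then there is a segment, with a nonnegative affine function $\ell$ on it, along which both have positive integrals against the weight $\ell^{d-1}$.

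Suppose (10) fails, and apply the lemma to the two functions $(2\rho(b)1_{\Omega_\pm}-1_{\Omega_0})e^{-U}$. The segment $I$ is not a point, since $\Omega_+$ and $\Omega_-$ are disjoint. Parametrize $I$ by arclength $t$, and put $U_1=U-(d-1)\log\ell$ and $\mu_1=e^{-U_1}dt$. Then
$$\mu_1(\Omega_0)<2\rho(b)\min\{\mu_1(\Omega_+),\mu_1(\Omega_-)\}. \tag{11}$$

We have $\nabla U(z)=az+(1-a)\Pi z$ and $\langle\Pi z-\Pi z',z-z'\rangle\ge|\Pi z-\Pi z'|^2$. So, almost everywhere on $I$, we have $|v'|\le1$ and $U_1''\ge a+(1-a)v'^2$. For $0\le y\le1$ and $a\ge\frac12$,
$$a+(1-a)y^2-y=(1-y)\big(a-(1-a)y\big)\ge0 .$$
Therefore
$$U_1''\ge\max\{a,|v'|\}. \tag{12}$$

*A one-sided estimate.* Let $t_0\le t_1$, and suppose $U_1$ is nondecreasing to the right of $t_0$. We claim that
$$\mu_1[t_0,t_1]\ge\rho\big(|v(t_1)-v(t_0)|\big)\,\mu_1[t_1,\infty). \tag{13}$$
We may assume $t_1$ is interior to $I$. Put $y(t)=\int_{t_0}^t|v'|$ and $y_1=y(t_1)$. By (12), $U_1'\ge y$ and $U_1''\ge a$. Hence
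$$\mu_1[t_1,\infty)\le e^{-U_1(t_1)}\int_0^\infty e^{-y_1h-ah^2/2}\,dh .$$
Since $0\le y'\le1$, for $t_0\le t\le t_1$ we have
$$U_1(t_1)-U_1(t)\ge\int_t^{t_1}yy'=\tfrac12\big(y_1^2-y(t)^2\big).$$
Using $y'\le1$ again,
$$\mu_1[t_0,t_1]\ge e^{-U_1(t_1)}\int_{t_0}^{t_1}e^{(y_1^2-y^2)/2}\,y'\,dt=e^{-U_1(t_1)}\int_0^{y_1}e^{(y_1^2-y^2)/2}\,dy .$$
As $y_1\ge|v(t_1)-v(t_0)|$, this proves (13). Its mirror image holds as well.

*Crossings.* Call a closed interval $H\subset I$ a crossing if $|v|<b$ in its interior and $v$ takes the values $b$ and $-b$ at its ends. Crossings have disjoint interiors and length at least $2b$. Each separates $I$ into a left part and a right part. Let $L_H$ be the part of smaller $\mu_1$-measure.

Split $H$ at the minimizer of $U_1$ on $H$. The changes of $v$ over the two pieces have magnitudes $b_1,b_2$ with $b_1+b_2\ge2b$. Apply (13) or its mirror image to each nondegenerate piece. By convexity of $\rho$,
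$$\mu_1(H)\ge(\rho(b_1)+\rho(b_2))\,\mu_1(L_H)\ge2\rho(b)\,\mu_1(L_H).$$

Any point of $\Omega_+\cap I$ is separated from any point of $\Omega_-\cap I$ by some crossing $H$, and one of the two points lies in $L_H$. Hence $\bigcup_HL_H$ contains all of $\Omega_+\cap I$ or all of $\Omega_-\cap I$. Summing over $H$ contradicts (11). ■

### V-B. Proof of theorem 3.1

For $t\ge1$ and $\frac12\le a<1$ let
$$L(a,t)=\log E\exp\left\{\tfrac{1-a}2\operatorname{dist}^2(g,tK)\right\}.$$
Let $\Pi$ be the projection onto $tK$, let $r(z)=z-\Pi z$, and let $\mu$ be the measure of Lemma 3.1 for $a$ and $tK$. From $\operatorname{dist}^2(z,tK)=t^2\operatorname{dist}^2(z/t,K)$ we get $t\,\partial_t\operatorname{dist}^2(z,tK)=-2\langle\Pi z,r\rangle$. Thus
$$\partial_aL=-\tfrac12E_\mu|r|^2,\qquad t\,\partial_tL=-(1-a)E_\mu\langle\Pi z,r\rangle .$$
Differentiation under the expectation is justified by $|r|,|\Pi z|\le|z|$. Since $\nabla U=\Pi z+ar$ and $r$ is Lipschitz, integration by parts gives
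$$E_\mu\langle\Pi z,r\rangle+aE_\mu|r|^2=E_\mu\operatorname{div}r .$$

Now move along the curve $t=e^y$, $a=a_y$, where $da_y/dy=2a_y(1-a_y)$ and $a_0$ is the value in (3). The last two displays give
$$\frac d{dy}L(a_y,e^y)=-(1-a_y)E_\mu\operatorname{div}r .$$
As $y\to\infty$, $a_y$ increases to one, and $0\le L\le-\frac d2\log a_y\to0$. Therefore
$$L(a_0,1)=\int_0^\infty(1-a_y)\,E_\mu\operatorname{div}r\;dy. \tag{14}$$

The set $tK$ is a polyhedron. For almost every $z$, the derivative of $r$ is the orthogonal projection onto the span of those $u_i$ with $|\langle u_i,\Pi z\rangle|=t\tau_i$. So $\operatorname{div}r$ is at most the number of such indices. Lemma 3.1 now gives
$$L(a_0,1)\le\sum_i\int_0^\infty\frac{1-a_y}{1+\rho_{a_y}(e^y\tau_i)}\,dy .$$

Apply (14) to the interval $[-\tau_i,\tau_i]\subset\mathbb R$, for which Lemma 3.1 is an equality. This shows that the $i$th integral equals $\log M(a_0,\tau_i)$, which proves (3). To obtain (2), take logarithms in (3), divide by $(1-a)/2$, and let $a\uparrow1$.

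For orthogonal $u_i$ we have $\operatorname{dist}^2(g,K)=\sum_i(|\langle u_i,g\rangle|-\tau_i)_+^2$, with independent terms, so equality holds. ■

### V-C. Proof of lemma 3.3

Let $\mathcal L$ be the $(k-1)$-dimensional space of vectors supported on $S$ and orthogonal to $s$. Write $h=-ts/k+l+y$, with $l\in\mathcal L$ and $y$ supported on $S^c$. Then (1) reads $\|y\|_1\le t$. Almost surely $G$ is injective on $\mathcal L$, so a nonzero solution in $\ker G$ has $t>0$. An error therefore occurs exactly when
$$Gs/k\in\mathcal K:=G\mathcal L+\operatorname{conv}\{\pm Ge_i:i\notin S\}.$$
The set $\mathcal K$ is symmetric and convex, and it depends only on the restriction of $G$ to $s^\perp$.

Write $G=Z\Sigma^{1/2}$ with $Z$ standard Gaussian, and let $e=\Sigma^{-1/2}s/\sqrt q$. This is a unit vector with $e^\perp=\Sigma^{1/2}(s^\perp)$ and $\langle\Sigma^{1/2}s/k,e\rangle=1/\sqrt q$. So $\xi=Ze$ is independent of $G|_{s^\perp}$, and $Gs/k$ equals $\xi/\sqrt q$ plus a function of $G|_{s^\perp}$.

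Anderson's inequality [4] states that translating a symmetric convex set cannot increase its centered Gaussian measure. Conditioning on $G|_{s^\perp}$, we get
$$P_e(\Sigma)\le P(\xi\in\sqrt q\,\mathcal K).$$

Let $W=e^\perp\cap(\Sigma^{1/2}\mathcal L)^\perp$, which has dimension $n-k$. For $i\notin S$, let $B_i$ be the projection of $\Sigma^{1/2}e_i$ onto $W$. These vectors form a basis of $W$ and have norm at most one. Also $Ge_i-ZB_i\in G\mathcal L$.

The objects $G\mathcal L$, $\xi$ and $Z|_W$ are independent. Condition on $G\mathcal L$ and project onto its orthogonal complement, which has dimension $m-k+1$. The event becomes $\xi'\in\sqrt q\operatorname{conv}\{\pm Z'B_i\}$, where $[\xi',Z']$ is a standard Gaussian matrix with $m-k+1$ rows. This is the event that its kernel meets $\mathcal C\setminus\{0\}$.

For $\Sigma_*$, the vector $\Sigma_*^{1/2}s$ is parallel to $e$, so there is no translation. In this case $B_i=e_i$. ■

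### V-D. Proof of lemma 3.4

By (6), the squared distance to $\mathcal C^\circ$ is $\min_{\tau\ge0}\Phi(\tau)$, where
$$\Phi(\tau)=(\gamma+\tau\sqrt q)^2+\sum_{i=1}^{n-k}(|g_i|-\tau)_+^2 .$$
Fix $0<a\le1$. Let $\tau_n$ minimize $Ee^{(1-a)\Phi(\tau)/2}$ if $a<1$, and $E\Phi(\tau)$ if $a=1$. Each objective has negative derivative at zero and tends to infinity, so $0<\tau_n<\infty$.

Let $\tilde E$ denote expectation after tilting by $e^{(1-a)\Phi(\tau_n)/2}$. Stationarity gives $\tilde E\Phi'(\tau_n)=0$. The tilted law is $a$-strongly log-concave, and $\Phi'(\tau_n)$ is $2\sqrt{q+n-k}$-Lipschitz in $(\gamma,g)$. Since $\Phi$ is $2q$-strongly convex in $\tau$, the Poincaré inequality gives
$$0\le\tilde E\big[\Phi(\tau_n)-\min\Phi\big]\le\frac{\tilde E\,\Phi'(\tau_n)^2}{4q}\le\frac{q+n-k}{aq}=O(1).$$

For $a=1$, this and (4) give $EJ=\min_\tau E\Phi(\tau)+O(1)$, so $EJ/n\to\Psi-\alpha$. For $a=e^{-2\theta}$, Jensen's inequality under $\tilde E$ gives
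$$\log Ee^{\theta J}=\min_\tau\log Ee^{(1-a)\Phi(\tau)/2}+O(1)=n\Gamma(\theta)+o(n).$$

In particular $\Gamma$ is convex. The expression minimized in its definition is analytic and strongly convex in $\tau$, with an interior minimizer. So $\Gamma$ is analytic by the implicit function theorem. Jensen's inequality gives $\Gamma(\theta)\ge\frac12(1-e^{-2\theta})(\Psi-\alpha)$. Inserting the minimizer of $\Psi$ gives $\Gamma(\theta)\le\theta(\Psi-\alpha)+O(\theta^2)$. Hence $\Gamma(0+)=0$ and $\Gamma'(0+)=\Psi-\alpha<1-\alpha$.

Finally,
$$P(J=n-k+1)=P(\|g\|_1\le\sqrt q\,\gamma)\ge Q\big((n-k)/\sqrt q\big)\,P(|\gamma|\le1)^{n-k}\ge e^{-O(n)}.$$
So $\Gamma(\theta)\ge(1-\alpha)\theta-O(1)$, and $\Gamma'$ is not constant. Being analytic and nondecreasing, it is strictly increasing. ■

### V-E. Proof of theorem 3.3

Apply Lemma 3.2 with $A=\Sigma^{1/2}$, $z_0=\Sigma^{-1/2}s$ and $\epsilon=0$. Then $|z_0|^2=q$ and $d_i=\sigma_i$, so
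$$E\operatorname{dist}(g,\tau F)\le\sqrt{D(\tau)}. \tag{15}$$
Passing from such a distance to an error bound is the method of [21]. We give a short derivation of the form we need.

Let $f(w)=\max_{z\in F}\langle z,w\rangle$. Then
$$f(\Sigma^{1/2}h)=\langle s,h\rangle+\|h_{S^c}\|_1\le\|x+h\|_1-\|x\|_1 .$$
Write $G=Z\Sigma^{1/2}$. Condition on $N$ and rotate so that $N=|N|e_1$. Let $z_1$ be the first row of $Z$, and let $Z'$ consist of the other rows. Put $b=\sqrt{m-2}$ and choose $\omega\in(0,\pi/2)$ with $\tan(\omega/2)=R/b$. Define
$$H=\min_{|w|=1}\left\{\sin\omega\,|Z'w|-\cos\omega\,\langle z_1,w\rangle+\tau f(w)\right\}.$$

Gordon's comparison inequality [10] gives, for any continuous function $c$ on the sphere and a standard Gaussian $g'\in\mathbb R^{m-1}$,
$$E\min_{|w|=1}\{|Z'w|+c(w)\}\ge E|g'|+E\min_{|w|=1}\{c(w)-\langle g,w\rangle\}.$$
Apply it conditionally on $z_1$. We have $E|g'|\ge b$, the vector $\tilde g=g\sin\omega+z_1\cos\omega$ is standard Gaussian, and $\langle\tilde g,w\rangle-\tau f(w)\le\operatorname{dist}(\tilde g,\tau F)$ for unit $w$. By (15), $EH\ge b\sin\omega-\sqrt{D(\tau)}$. Since $H$ is 1-Lipschitz in $Z$, with probability at least $1-e^{-t^2/2}$,
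$$H\ge b\sin\omega-R=R\,\frac{b^2-R^2}{b^2+R^2}>0 .$$

Let $x'$ be any point at which the objective in (9) is no larger than at $x$, and put $w=\Sigma^{1/2}(x'-x)$. By the Cauchy–Schwarz inequality,
$$|N|\ge|N-Zw|+\tau f(w)\ge\cos\omega\,(|N|-\langle z_1,w\rangle)+\sin\omega\,|Z'w|+\tau f(w)\ge|N|\cos\omega+H|w| .$$
Since $1-\cos\omega=2R^2/(b^2+R^2)$, this gives $|w|\le2R|N|/(b^2-R^2)$.

For $N=0$ the same inequality shows that $Gx'=Gx$ and $\|x'\|_1\le\|x\|_1$ force $x'=x$. This proves the bound on $P_e(\Sigma)$. ■
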